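\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\n}{\boldsymbol n}
\newcommand{\ta}{\boldsymbol\tau}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Critical control regularity for boundary mixing]{Critical control regularity for boundary mixing by two-dimensional second-grade fluids}
\author{Claude}
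\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal mixing of a passive scalar by a planar second-grade fluid driven by a tangential Navier-slip traction. The control is measured in $L^2_tH^s\cap H^1_tH^{s-1}$, and the existing theory takes $s=5/2$. We show that the critical index is $s=-1$. For $s>-1$, in every smooth bounded simply connected domain, the terminal mix-norm is at least exponentially small in the control norm, and an optimal control exists in a class of Lagrangian states. For $s<-1$, in the disc, the scalar evolution produced by any smooth control vanishing initially is a limit of evolutions produced by controls whose norm tends to zero. Hence every scalar can be mixed to any accuracy, in any time, at arbitrarily small cost, and no optimal control exists. The controls store generalized vorticity in a thin wall layer, collect it into two concentrated vortices, and use these as stirrers. Throughout, the initial velocity is in $H^3$ and satisfies the homogeneous slip condition, and the objective has no enstrophy term. The endpoint $s=-1$ is left open.
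\end{abstract}
\maketitle

\section{Introduction}

An incompressible flow only rearranges a nondiffusive scalar $\theta$, so mixing has to be measured in a weak norm. A standard choice for scalars of mean zero is the norm of $(H^1(\Omega))'$; see \cite{MMP}. It cannot be reduced for free. If the velocity gradient is bounded in $L^1_tL^p_x$ for some $p>1$, the mix-norm is bounded below by a decaying exponential of that bound \cite{CDL,IKX,Seis}.

When the fluid is stirred from the wall, the quantity one pays for is the boundary actuation. Hu \cite{Hu18} and Hu and Wu \cite{HW} studied the resulting optimal control problem for Stokes and Navier--Stokes flows. Kinra \cite{K} recently treated second-grade fluids. For a passive scalar in a bounded simply connected domain $\Omega\subset\R^2$ with boundary $\Gamma$, the state system is
\begin{equation}\label{state}
\left\{\begin{aligned}
&\partial_t\theta+u\cdot\nabla\theta=0,\qquad \diver u=0,\\
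&\partial_t(u-\alpha\Delta u)-\nu\Delta u+\curl(u-\alpha\Delta u)\times u+\nabla \mathsf p=0,\\
&\theta(0)=\theta_0,\qquad u(0)=u_0,
\end{aligned}\right.
\end{equation}
with the Navier-slip conditions
\begin{equation}\label{bc}
u\cdot\n=0,\qquad [2\nu\,\n\cdot\mathbb D(u)+\beta u]\cdot\ta=g\quad\text{on }(0,T)\times\Gamma .
\end{equation}
Here $\alpha,\nu>0$, $\beta\ge0$, $\mathbb D(u)$ is the symmetric gradient, and the scalar traction $g$ is the control. For $s\in\R$ put
\[
\U^s:=\{g\in L^2(0,T;H^s(\Gamma)):\ \partial_tg\in L^2(0,T;H^{s-1}(\Gamma)),\ g(0)=0\},
\]
with its Hilbert norm, and for $\gamma>0$ consider
\begin{equation}\label{cost}
\mathrm J_s:=\frac12\|\theta(T)\|_{(H^1(\Omega))'}^2+\frac\gamma2\|g\|_{\U^s}^2 .
\end{equation}
For $s=5/2$, Kinra proves well-posedness, existence of an optimal control and a first-order optimality condition. He also allows active scalars, nonzero $g(0)$ and an enstrophy reward, which we do not consider.

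We ask how far $s$ can be lowered before the penalty stops charging for mixing. Our results, for $\theta_0\in L^2(\Omega)\setminus\{0\}$ of mean zero and $u_0\in H^3(\Omega)$ satisfying \eqref{bc} with $g=0$, are the following.
\begin{itemize}
\item If $s>-1$ and $\Gamma$ is smooth, then
\[
\|\theta(T)\|_{(H^1(\Omega))'}\ge c\exp\big(-C\|g\|_{L^1(0,T;H^s(\Gamma))}\big),
\]
and $\mathrm J_s$ has a minimizer among controls with their Lagrangian states (Theorem \ref{thm:positive}). The lower bound does not involve $\partial_tg$.

\item If $s<-1$ and $\Omega$ is the unit disc, then for every smooth control $g^*$ with $g^*(0)=0$ there are $g_n\in\U^{5/2}$ with $\|g_n\|_{\U^s}\to0$ whose states converge to the state of $g^*$ (Theorem \ref{thm:imitation}). The scalars converge strongly, uniformly in time.

\item In the same setting $\inf\mathrm J_s=0$ on every ball about the origin of $\U^s$, and the infimum is not attained. There is also a single control of arbitrarily small norm for which $\liminf_{t\uparrow T}\|\theta(t)\|_{(H^1(\Omega))'}=0$ (Theorem \ref{thm:negative}).
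\end{itemize}
The second item is the main result. It concerns the strong solutions of \cite{K}, so it does not depend on any choice of weak formulation.

The mechanism is particular to the second-grade law. The generalized vorticity $q=\curl(u-\alpha\Delta u)$ does not diffuse. It is carried by the flow, and it accumulates the ordinary vorticity met along each trajectory. A traction of amplitude $A$ and large wavenumber $k$ produces vorticity of size $A$ in a layer of width $1/k$. In unit time it can therefore deposit a mass $A/k$ of $|q|$, while its $H^s$ norm is $Ak^s$. For $s<-1$ the deposit is free. It is also invisible at first, because it alternates in sign and lies against the wall. We separate the signs and collect the deposit into two concentrated vortices, still at vanishing cost. A vortex of strength $S$ at a small distance $d$ from the wall acts on the bulk like a point traction of size $(\nu/\alpha)Sd$. Steering it takes only a control on an arc of length about $d$, and this is again cheap.

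Several ingredients come from earlier work. The transport structure of $q$ is classical; see \cite{BR} for slip conditions. Oliver and Shkoller \cite{OS} used the log-Lipschitz character of the velocity induced by measure-valued $q$. The case $s>-1$ combines this structure with the theories of DiPerna and Lions \cite{DL} and of Crippa and De Lellis \cite{CDL}. Transfer from high to low frequencies underlies norm inflation results such as \cite{BP}. Oscillating controls generate new directions of motion in \cite{AS}, in \cite{NR} for second-grade fluids, and in \cite{NS} through waves along a wall; these are controllability results, whose aim is not a vanishing control norm. Dorsz and Glass \cite{DG} use one rapidly moving point vortex as an actuator. Our last step, mixing by switching between two steady flows, is a variant of the projection argument in \cite{Hu26}. We know of no earlier identification of a critical control space for boundary mixing, and of no earlier construction of concentrated vortices at vanishing boundary cost.

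Section \ref{sec:form} sets up the problem and the elliptic estimates. Section \ref{sec:pos} treats $s>-1$. The vortices are built in Section \ref{sec:vortex} and steered in Section \ref{sec:imit}. Section \ref{sec:neg} draws the consequences for optimal mixing.

\section{Mathematical formulation}\label{sec:form}

From now on $\Gamma$ is smooth, $\ta$ is oriented counterclockwise, $\kappa$ is the curvature, $\mu:=\nu/\alpha$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The scalar $\theta_0\in L^2(\Omega)$ is nonzero and has mean zero. The field $u_0\in H^3(\Omega)$ is divergence free and satisfies \eqref{bc} with $g=0$.

\subsection{Function spaces and vorticity formulation}
We call the elements of $\U^{5/2}$ \emph{regular controls}. By \cite[Section 3]{K}, a regular control has a unique state with $\theta\in L^\infty(0,T;L^2)$, $u\in L^\infty(0,T;H^3)$ and $\partial_tu\in L^2(0,T;H^1)$.

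Write $u=\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ with $\psi|_\Gamma=0$, and put $\omega=\Delta\psi$ and $q=\omega-\alpha\Delta\omega$. The momentum equation and \eqref{bc} become
\begin{equation}\label{qeq}
\partial_tq+u\cdot\nabla q=\mu(\omega-q),\qquad \omega|_\Gamma=\Big(2\kappa-\frac\beta\nu\Big)\partial_{\n}\psi+\frac g\nu ;
\end{equation}
see \cite[Section 2.3]{K} for the boundary identity. Let $X_p:=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$. By Green's formula, for smooth $\varphi$ vanishing on $\Gamma$,
\begin{equation}\label{ell}
\int_\Omega\Delta\psi\,(\varphi-\alpha\Delta\varphi)+\alpha\int_\Gamma\Big(2\kappa-\frac\beta\nu\Big)\partial_{\n}\psi\,\partial_{\n}\varphi=\int_\Omega q\varphi-\frac1\mu\int_\Gamma g\,\partial_{\n}\varphi .
\end{equation}
For $\varphi=\psi$ the left side is $-\|u\|_2^2-2\alpha\|\mathbb D(u)\|_2^2-\frac{\alpha\beta}\nu\|u\|^2_{L^2(\Gamma)}$. By Korn's inequality, \eqref{ell} is uniquely solvable in $X_2$. We write its solution as
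\[
u=\K q+\E g .
\]

\begin{lemma}\label{lem:ell}
Let $1<p<2$ and $d_\Gamma:=\dist(\cdot,\Gamma)$. The left side of \eqref{ell} defines an isomorphism $X_p\to(X_{p'})'$, and
\begin{gather}
\|\K q\|_{W^{1,p}}\le C\int_\Omega d_\Gamma|q|,\qquad \|\E g\|_{W^{1,p}}\le C\|g\|_{H^s(\Gamma)}\quad\text{if }s>-1/p,\label{W1p}\\
\|\K q\|_{H^1}\le C\|q\|_1,\qquad\|\K q\|_{H^3}\le C\|q\|_2,\label{H1}\\
\|\K q\|_\infty\le C\int_\Omega d_\Gamma^{9/10}|q|,\qquad\|\K\diver F\|_\infty\le C\|F\|_p,\label{sup}\\
|\K q(z)-\K q(z')|\le C\|q\|_1|z-z'|\log\frac1{|z-z'|}\qquad\text{if }|z-z'|\le\tfrac12.\label{loglip}
\end{gather}
\end{lemma}

\begin{proof}
The first term in \eqref{ell} is the composition of $\Delta:X_p\to L^p$ with the transpose of $1-\alpha\Delta:X_{p'}\to L^{p'}$. Both are isomorphisms. The boundary term is compact and maps $X_p$ into $X_2'$. Thus an element of the kernel lies in $X_2$ and vanishes, and the Fredholm alternative gives the isomorphism. For $\varphi\in X_{p'}$ we have $|\varphi|\le Cd_\Gamma\|\varphi\|_{X_{p'}}$ and $\partial_{\n}\varphi\in W^{1/p,p'}(\Gamma)\subset H^{-s}(\Gamma)$. This proves \eqref{W1p}.

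The first bound in \eqref{H1} follows from $X_2\subset L^\infty$. The second follows by applying Dirichlet regularity alternately to $\omega$ and to $\psi$.

Let $X^\sigma$ be the domain of $(-\Delta_D)^{\sigma/2}$, so that $X^2=X_2$. Interpolation gives $X^\sigma\subset H^\sigma$ and $\K:(X^\sigma)'\to H^{3-\sigma}$, with bounds uniform in $\sigma\in[0,2]$ after extension to $\R^2$. For $0<\eps\le1/2$ the embeddings $H^{1+\eps}(\R^2)\subset L^\infty$ and $H^{2-\eps}(\R^2)\subset C^{0,1-\eps}$ have norms at most $C\eps^{-1/2}$. Taking $\sigma=1+\eps$, we get $\|\K q\|_{C^{0,1-\eps}}\le C\eps^{-1}\|q\|_1$, and optimizing in $\eps$ gives \eqref{loglip}. The choices $\sigma=19/10$ and $\sigma=2-2/p'$ give \eqref{sup}.
\end{proof}

\subsection{Control problem}
Let $u\in L^2(0,T;W^{1,p})$ be divergence free and tangent to $\Gamma$. Extend its stream function to a compactly supported one on $\R^2$. By \cite{DL}, bounded weak solutions of the transport equation are unique, are continuous in time with values in $L^2$, and are given by composition with the inverse of a measure-preserving flow $\Phi_t$. This flow preserves $\Omega$, since $1_\Omega$ is a stationary solution.

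\begin{definition}
Let $1<p<2$, let $q_0\in L^p(\Omega)$, and let $U\in L^2(0,T;W^{1,p})$ be divergence free and tangent to $\Gamma$. A \emph{Lagrangian solution driven by $U$} consists of $q\in L^\infty(0,T;L^1)$, the field $u=U+\K q$ and its flow $\Phi$, such that
\begin{equation}\label{lag}
q(t)\circ\Phi_t=e^{-\mu t}q_0+\mu\int_0^te^{-\mu(t-t')}\,(\curl u)(t')\circ\Phi_{t'}\,dt' .
\end{equation}
A \emph{Lagrangian state} of a control $g$ is such a solution with $U=\E g$ and $q_0=\curl(u_0-\alpha\Delta u_0)$, together with $\theta(t)=\theta_0\circ\Phi_t^{-1}$.
\end{definition}

By \eqref{H1} and Gronwall's lemma, every Lagrangian solution satisfies
\begin{equation}\label{qbound}
\|q\|_{L^\infty(0,T;L^p)}+\|u\|_{L^1(0,T;W^{1,p})}\le C\big(\|q_0\|_p+\|U\|_{L^1(0,T;W^{1,p})}\big).
\end{equation}
The state of a regular control is Lagrangian. It is also the only Lagrangian state of that control. Indeed, \eqref{H1} and \eqref{lag} give $q\in L^\infty(0,T;L^2)$, hence $u\in L^\infty(0,T;H^3)$. Then \eqref{qeq} gives $\partial_tu=\K\partial_tq+\E\partial_tg\in L^2(0,T;H^1)$, so the uniqueness in \cite{K} applies.

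For $M>0$, the optimal control problem is
\begin{equation}\label{problem}
\text{minimize $\mathrm J_s$ over all pairs formed by $g\in\U^s$ with $\|g\|_{\U^s}\le M$ and a Lagrangian state of $g$.}
\end{equation}

\subsection{Auxiliary results in the disc}\label{sub:disc}
Let $\Omega=\{|z|<1\}$. We use the coordinates
\[
x=\arg z,\qquad y=\tfrac12(1-r^2),\qquad r=|z|.
\]
They preserve area and orientation, so a stream function $\psi$ moves particles by $\dot x=-\partial_y\psi$, $\dot y=\partial_x\psi$. For $y\le1/4$ these coordinates are equivalent to Euclidean ones. Since $\K q$ is tangent to $\Gamma$, \eqref{loglip} gives
\begin{equation}\label{normal}
|\K q\cdot\nabla y|\le C\|q\|_1\,y\log(1/y)\qquad\text{for }y\le1/4.
\end{equation}

For $n\ge0$ put $\alpha'=1/(4\alpha)$ and
\[
f_n(t)=\sum_{l\ge0}\frac{t^l}{l!\,(n+1)\cdots(n+l)},\qquad
P_n(y)=r^n\,\frac{f_n(\alpha')-f_n(\alpha'r^2)}{2\alpha'f_n'(\alpha')}.
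\]
The function $r^nf_n(\alpha'r^2)e^{inx}$ is annihilated by $1-\alpha\Delta$. Moreover $f_n'=f_{n+1}/(n+1)$, and $f_n=1+O(1/(n+1))$ in $C^2([0,\alpha'])$. It follows that
\begin{equation}\label{modes}
\begin{gathered}
P_n=y\,r^n\phi_n(y),\qquad\phi_n>0,\quad\phi_n(0)=1,\quad\|\phi_n-1\|_{C^2}\le\frac C{n+1},\\
\Delta(P_ne^{inx})=-2(n+1)\frac{f_n(\alpha'r^2)}{f_{n+1}(\alpha')}\,r^ne^{inx},\qquad|\nabla(P_ne^{inx})|\le Ce^{-ny/2}.
\end{gathered}
\end{equation}
A \emph{wall field} is a stream function $\psi=\re\sum_{n\ge0}c_nP_n(y)e^{inx}$ with rapidly decreasing $c_n$. It has $q=0$. Hence $\nabla^\perp\psi=\E g$ for the traction $g$ read off from \eqref{qeq}, and
\begin{equation}\label{traction}
\|g\|_{H^s(\Gamma)}^2\le C\sum_n(n+1)^{2s+2}|c_n|^2 .
\end{equation}
We shall prescribe controls by giving their wall fields.

We need wall fields localized at a scale $\ell\le1$. Put $\chi(\xi)=8\xi(1-\xi/3)e^{-\xi}$ and, for $c\in\mathbb C$,
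\[
\psi[c,x_0,\ell]:=\re\Big(c\,\ell\sum_{n\ge1}\chi(\ell n)P_n(y)e^{in(x-x_0)}\Big),\qquad
\Psi_c(X,Y):=\re\Big(c\,Y\int_0^\infty\chi(\xi)e^{\xi(iX-Y)}d\xi\Big).
\]

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(i)] The field $\psi=\psi[c,x_0,\ell]$ and its traction $g$ satisfy $\|\nabla\psi\|_\infty\le C|c|$ and
\[
\ell^{-1/6}\|g\|_{H^{-2/3}}+\ell^{-1/2}\|g\|_{H^{-1}}+\ell^{-3/2}\|g\|_{H^{-2}}+\ell^{-1/2}\|\partial_\ell g\|_{H^{-2}}\le C|c| .
\]
\item[(ii)] As $\ell\to0$, in $C^2$ on bounded subsets of $\{Y\ge0\}$ and uniformly for $|c|\le1$,
\[
\ell^{-1}\psi(x_0+\ell X,\ell Y)\to\Psi_c(X,Y),\qquad\ell^{-1}\psi(x_0+\pi+\ell X,\ell Y)\to0 .
\]
\item[(iii)] The map $\mathsf Lc:=\nabla^\perp\Psi_c(0,1)=(-\frac13\re c,-\im c)$ is invertible. The field $V:=\nabla^\perp\Psi_{-i}$ satisfies
\[
V(0,Y)=(0,v(Y)),\qquad\nabla V(0,Y)=\operatorname{diag}(-v'(Y),v'(Y)),\qquad v(Y)=\frac{16Y^2}{(1+Y)^4}.
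\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{modes} and \eqref{traction}, because $\chi$ decays exponentially and $\chi(\xi)=O(\xi)$ at zero. For (ii), \eqref{modes} and dominated convergence show that the Riemann sums over even $n$ and over odd $n$ each converge to $\Psi_c/2$. They add at $x_0$ and cancel at $x_0+\pi$. Part (iii) follows from $\int_0^\infty\xi\chi e^{-\xi Y}d\xi=16Y/(1+Y)^4$, from $\int_0^\infty\chi e^{-\xi}d\xi=4/3$, and from the oddness of $\Psi_{-i}$ in $X$.
\end{proof}

The function $v(Y)/Y$ increases on $(0,1/3)$, decreases afterwards, and exceeds $1$ at $1/3$. Thus $v(Y)=Y$ has exactly the nonnegative roots $0$, some $Y_-\in(0,1/3)$, and $1$. Also $v'(0)=v'(1)=0$. Under the equation
\begin{equation}\label{trap}
Z'=V(Z)-Z,
\end{equation}
the point $(0,Y)$ therefore tends to $(0,0)$ if $Y<Y_-$, and to $(0,1)$ if $Y>Y_-$. At both limit points $\nabla V=0$, so both are sinks.

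\section{Lower bound and existence of an optimal solution for $s>-1$}\label{sec:pos}

We begin with a compactness property that will also be used in Section \ref{sec:imit}.

\begin{lemma}\label{lem:compact}
Let $1<p<2$ and $t_n\to0$. Let $(q_n,u_n,\Phi_n)$ be Lagrangian solutions on $[t_n,T]$ driven by $U_n$, with $q_n(t_n)\to q_0$ in $L^p$. Extend $q_n$, $U_n$ and $u_n$ by zero to $[0,t_n)$, and assume $U_n\rightharpoonup U$ in $L^2(0,T;W^{1,p})$. Then there are a subsequence and a Lagrangian solution $(q,u,\Phi)$ driven by $U$, with datum $q_0$, such that $u_n\rightharpoonup u$ in $L^2(0,T;W^{1,p})$ and
\[
f\circ\Phi_{n,t}^{-1}\to f\circ\Phi_t^{-1}\quad\text{in }C([0,T];L^2)\qquad\text{for every }f\in L^2(\Omega).
\]
\end{lemma}

\begin{proof}
By \eqref{qbound}, a subsequence of $q_n$ converges weakly-$*$ in $L^\infty(0,T;L^p)$ to some $q$. Then $u_n\rightharpoonup u:=U+\K q$. Let $\Phi$ be the flow of $u$.

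Take $f\in L^\infty$ and put $f_n(t)=f\circ\Phi_{n,t}^{-1}$. These functions are bounded, and $\partial_tf_n=-\diver(u_nf_n)$ is bounded in $L^2(0,T;W^{-1,p})$. Hence they are relatively compact in $C([0,T];L^2_{\rm weak})$ and in $C([0,T];(W^{1,p})')$. We can therefore pass to the limit in $u_nf_n$, and uniqueness identifies the limit of $f_n$ as $f\circ\Phi_t^{-1}$. All the $L^2$ norms equal $\|f\|_2$, so the convergence holds in $C([0,T];L^2)$. By density it holds for $f\in L^2$.

The composition operators are unitary, so their inverses and products also converge strongly. For $\varphi\in L^\infty$, formula \eqref{lag} expresses $\int q_n(t)\varphi$ through $q_n(t_n)$ paired with $\varphi\circ\Phi_{n,t}$, and $\curl u_n(t')$ paired with $\varphi\circ\Phi_{n,t}\circ\Phi_{n,t'}^{-1}$. These test functions are bounded and converge in $L^{p'}$. Thus \eqref{lag} passes to the limit.
\end{proof}

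\begin{theorem}\label{thm:positive}
Let $\Omega$ be smooth, bounded and simply connected, and let $s>-1$.
\begin{enumerate}
\item[(i)] Every $g\in L^2(0,T;H^s(\Gamma))$ has at least one Lagrangian state. There are $c,C>0$, independent of $g$, such that every such state satisfies
\[
\|\theta(T)\|_{(H^1(\Omega))'}\ge c\exp\big(-C\|g\|_{L^1(0,T;H^s(\Gamma))}\big).
\]
\item[(ii)] For all $M,\gamma>0$, problem \eqref{problem} has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $p\in(1,2)$ with $s>-1/p$. Approximate $g$ by regular controls in $L^2(0,T;H^{\min(s,0)})$. Then \eqref{W1p} and Lemma \ref{lem:compact} give a Lagrangian state. Likewise, a minimizing sequence for \eqref{problem} has a subsequence along which the controls converge weakly in $\U^s$ and the terminal scalars converge in $L^2$. Lower semicontinuity of the norm proves (ii).

For the lower bound we follow \cite{CDL}. Let $\mathrm M$ be the maximal operator and put $A(z)=C\int_0^T(\mathrm M\nabla u)(t,\Phi_t(z))\,dt$. By \eqref{W1p} and \eqref{qbound}, $\|A\|_p\le C(1+\|g\|_{L^1H^s})$. The inequality $|u(z)-u(z')|\le C|z-z'|(\mathrm M\nabla u(z)+\mathrm M\nabla u(z'))$ gives, outside a null set,
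\[
|\Phi_T(z)-\Phi_T(z')|\ge e^{-A(z)-A(z')}|z-z'| .
\]
Fix a Lipschitz function $f$ with $\int\theta_0f=1$, and define $\eps$ by $2\|f\|_\infty\|\theta_0\|_2\,\eps^{1/2}=1/2$. The set $E=\{A\le\eps^{-1/p}\|A\|_p\}$ has complement of measure at most $\eps$. By Lipschitz extension there is $F$ with
\[
F\circ\Phi_T=f\ \text{ on }E,\qquad\|F\|_\infty\le\|f\|_\infty,\qquad\|F\|_{H^1}\le C\exp(2\eps^{-1/p}\|A\|_p).
\]
Since $\int\theta(T)F=\int\theta_0\,F\circ\Phi_T\ge1/2$, the bound follows.
\end{proof}

\section{Generation of concentrated vortices}\label{sec:vortex}

In the rest of the paper $\Omega$ is the unit disc and $s<-1$. Points near $\Gamma$ are written in the coordinates $(x,y)$. A \emph{smooth step} on a time interval is a rescaled copy $\varsigma$ of a fixed smooth nondecreasing function that equals $0$ near the left endpoint and $1$ near the right endpoint.

\begin{proposition}\label{prop:vortex}
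Let $m\ge1$ and let $\rho>0$ be sufficiently small. For each sufficiently small $d>0$ put $S=m/(\mu d)$. There are regular controls $g_j$ on intervals $[0,T_j]$, vanishing at both ends, splittings $q(T_j)=q^v+q^r$, and points $Z_j^\pm$, with the following properties for large $j$.
\begin{enumerate}
\item[(i)] $T_j\le Cd^{5/4}$, and
\[
\lim_{d\to0}\limsup_{j\to\infty}\Big(\|g_j\|_{\U^s}+\int_0^{T_j}\|u\|_1\,dt+\|q^r-q_0\|_{4/3}\Big)=0 .
\]
\item[(ii)] $|Z_j^+-(0,d)|\le\rho d$ and $|Z_j^--(\pi,d)|\le\rho d$.
\item[(iii)] $\|q^v\|_1\le CS$, and as $j\to\infty$,
\[
\int_\Omega\dist\big(z,\Gamma\cup\{Z_j^+,Z_j^-\}\big)|q^v|\to0,\qquad\int_{B(Z_j^\pm,d/4)}q^v\mp Se^{-\mu T_j}\to0 .
\]
\end{enumerate}
The constant $C$ is independent of $\rho$, $d$ and $j$.
\end{proposition}

\begin{proof}
Throughout, $w:=\K q$, so that $u=\E g+w$. The symbol $o(1)$ refers to $j\to\infty$ with $d$ fixed.

\medskip
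\noindent\textbf{Step 1: A model cellular flow.}
On $(\R/2\pi\mathbb Z)\times(0,\infty)$ put
\[
\Psi^0=Ye^{-Y}\cos X,\qquad\omega^0=\Delta\Psi^0=-2e^{-Y}\cos X .
\]
In each cell $\{\pm\cos X>0\}$ the function $\log|\Psi^0|$ is strictly concave, with a nondegenerate maximum. So each nonzero level of $\Psi^0$ is one closed orbit of $\nabla^\perp\Psi^0$ or a center, and the periods are bounded on $\{|\Psi^0|\ge\delta\}$ for each $\delta>0$. Let $Q^0$ be the time average of $\omega^0$ over orbits. It is a continuous function of $\Psi^0$ where $\Psi^0\ne0$, it is integrable, and
\[
Q^0(X+\pi,Y)=-Q^0(X,Y),\qquad\iint Q^0\Psi^0=\iint\omega^0\Psi^0=-\frac\pi2 .
\]

Let $F_\sigma$ be the flow with stream function $Ye^{-Y}\sin X$. Along it $dY/d\sigma=\Psi^0$, and therefore
\[
\iint(Y\circ F_\sigma-Y)\,Q^0=-\frac{\pi\sigma}2+O(\sigma^2).
\]
Fix $\sigma>0$ for which this is nonzero. Since $\iint_{\{Y>t\}}Q^0=0$ for all $t$, the layer-cake formula gives $Y_1>0$ with
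\[
c_*:=\iint_{\{Y\circ F_\sigma>Y_1\}}Q^0\ne0 .
\]
Define $b$ by $\mu bc_*=\sqrt\pi\,S$.

\medskip
\noindent\textbf{Step 2: The control and its cost.}
Fix an integer $K>60$ with $K(-1-s)>17$. This is the only use of the strict inequality $s<-1$. Put
\begin{gather*}
h=j^{-8},\qquad t_*=j^{-9},\qquad N=2j^{16},\qquad k=2j^K,\qquad n=2j^7,\\
B=\frac b{ht_*}=bj^{17},\qquad t_r=\frac1{k|B|},\qquad\lambda=\frac{Y_-kh}{Y_1}.
\end{gather*}
Consider the envelope
\[
a(x)=\cos^N(x/2)-\sin^N(x/2)=\sum_{|l|\le N/2}a_le^{ilx}.
\]
It is even, $a(x+\pi)=-a(x)$, and $\sum|a_l|\le2$. Moreover $a(h\xi)\to e^{-\xi^2/4}$ locally uniformly, and $|a(x)|\le2e^{-cx^2/h^2}$ for $|x|\le\pi/2$. Put
\[
\psi_k=\sum_la_lP_{k+l}(y)\cos\big((k+l)x\big).
\]

The control consists of four successive phases, with the following wall fields.
\begin{enumerate}
\item[I.] For a time $t_*$ use $B\vartheta(t)\psi_k$. Here $\vartheta=1$ except on two linear ramps of length $t_r$, from and to zero, at the ends.
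\item[II.] For a time $t_r$ use $\sigma\dot\varsigma(t)\,k^{-1}P_k(y)\sin kx$.
\item[III.] For a time $t_*$ use $(\log\lambda)\,\dot\varsigma(t)\,n^{-1}P_n(y)\sin nx$.
\item[IV.] Let $\ell(t)$ grow from $h$ to $d$ by $\dot\ell=\ell^{-1/4}$, and use $\psi[-i\dot\ell,0,\ell]+\psi[-i\dot\ell,\pi,\ell]$. Before and after, ramp the amplitude linearly from and to zero, with $\ell$ frozen, in a time $\ell^2$.
\end{enumerate}
This control is Lipschitz in time and smooth in $x$, hence regular. The total duration satisfies $T_j\le Cd^{5/4}$.

By \eqref{traction}, phase I contributes at most $C(B^2k^{2s+2}+|B|^3/k)=o(1)$ to $\|g\|^2_{\U^s}$. The other phases are small even in $\U^{-1}$. Phase II contributes at most $C|B|^3/k=o(1)$. Phase III contributes at most
\[
C(\log\lambda)^2\big(n^{-2}t_*^{-1}+n^{-4}t_*^{-3}\big)\le C(\log j)^2/j .
\]
By Lemma \ref{lem:local}(i), phase IV contributes at most
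\[
C\int(\dot\ell^2\ell+\ddot\ell^2\ell^3+\dot\ell^4\ell)\,dt+Cd^{1/2}\le Cd^{1/2},
\]
where the last term accounts for the ramps. In the same way,
\begin{equation}\label{later}
\int_{t_*}^{T_j}\|g\|_{H^{-2/3}}\,dt\le C\big(k^{-2/3}+n^{-2/3}\log\lambda+d^{7/6}\big).
\end{equation}

Put $(X,Y)=k(x,y)$ and $\Psi_k=k\psi_k$. All frequencies of $\psi_k$ lie within $N/2$ of $k$. So \eqref{modes} gives, throughout $\Omega$,
\begin{equation}\label{asym}
\Psi_k=a(x)\Psi^0+O\Big(\frac Nke^{-Y/2}\Big),\qquad k^{-1}\Delta\psi_k=a(x)\omega^0+O\Big(\frac Nke^{-Y/2}\Big).
\end{equation}
For bounded $Y$ we also have $\nabla_{X,Y}\Psi_k=a(x)\nabla\Psi^0+o(1)$. Since $N/k=o(h)$, \eqref{asym} gives $\|\Delta\psi_k\|_1\le Ch$.

Let $q^v$ be the part of \eqref{lag} produced by the source $B\vartheta\Delta\psi_k$ of phase I, and let $q^r=q-q^v$. Then $\|q^v(t)\|_1\le C|B|t_*h\le CS$. The source of $q^r$ is $\curl w$, plus $\curl\E g$ for $t>t_*$. Using \eqref{W1p}, \eqref{H1}, \eqref{later}, the bound $ST_j\le Cd^{1/4}$ and Gronwall's lemma, we obtain for large $j$
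\begin{equation}\label{apriori}
\|q^r(t)\circ\Phi_t-e^{-\mu t}q_0\|_{4/3}\le Cd^{1/4},\qquad\|q(t)\|_1+\|w(t)\|_\infty\le CS .
\end{equation}
Since $\|\nabla\psi_k\|_1\le C/k$, we also get $\int_0^{T_j}\|u\|_1dt\le Cd^{1/4}$. Thus the measure-preserving maps $\Phi_t$ are within $Cd^{1/4}$ of the identity in $L^1$. Together with \eqref{apriori}, this proves (i).

\medskip
\noindent\textbf{Step 3: Phase I stores generalized vorticity.}
In Steps 3 and 4, constants may depend on $d$. We prove that
\begin{equation}\label{deposit}
\Big\|q^v(t_*)-\mu b\,\frac kh\,a(x)\,Q^0(X,Y)\Big\|_1\to0 .
\end{equation}

During phase I we have $\|u\|_\infty\le C|B|$, $\|q\|_1\le C$ and $\|q\|_2\le Ck^2$. By interpolation, $\|q\|_p\le Cj$ for some $p>1$ depending on $K$. Equation \eqref{qeq} and \eqref{sup} then give
\[
\|\partial_tw\|_\infty=\big\|\K\big(-\diver(uq)+\mu(\omega-q)\big)\big\|_\infty\le C|B|j .
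\]
So the stream function $\psi^w$ of $w$, which vanishes on $\Gamma$, satisfies $|\psi^w|\le Cy$ and $|\partial_t\psi^w|\le C|B|jy$.

While $\vartheta=1$, the function $\mathcal H=\Psi_k+k\psi^w/B$ is a constant multiple of the full stream function. Along trajectories, therefore,
\[
\Big|\frac{d\mathcal H}{dt}\Big|=\frac k{|B|}|\partial_t\psi^w|\le CjY,\qquad|\mathcal H-\Psi_k|\le\frac{CY}{|B|}.
\]
On the two ramps, $\Psi_k$ changes along trajectories by at most $Ckt_r\|w\|_\infty\le C/|B|$.

Fix $\delta>0$. On $\{|\Psi_k|\ge\delta/2\}$ the height $Y$ is bounded, and $jt_*\to0$. A continuity argument, forward and backward in time, now gives the following property:
\begin{equation}\label{invariant}
\text{on a trajectory that meets $\{|\Psi_k|\ge\delta\}$ during phase I, $\Psi_k$ varies by $o(1)$, uniformly.}
\end{equation}

On such a trajectory $|a(x)\cos X|\ge c\delta$. Hence $X$ stays in an interval of length $\pi$, and both $a(x)$ and $\Psi^0$ are constant up to $o(1)$. In the fast time $k|B|t$, while $\vartheta=1$, the point $(X,Y)$ moves with velocity $\pm a\nabla^\perp\Psi^0+o(1)$. The phase lasts $|b|k/h\to\infty$ units of fast time. Divide it into windows of a fixed length $L$. On each window the trajectory stays within $o(1)$ of an orbit of the model flow, so the mean of $\omega^0$ over the window is $Q^0+O_\delta(1/L)+o(1)$. Let $j\to\infty$ and then $L\to\infty$. By \eqref{lag} and \eqref{asym},
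\[
q^v(t_*)=\mu b\,\frac kh\,\big(a(x)Q^0(X,Y)+o(1)\big)\qquad\text{uniformly on }\{|\Psi_k|\ge\delta\}.
\]
This set has area at most $C_\delta h/k$, so its contribution to \eqref{deposit} is $o(1)$.

By \eqref{invariant}, trajectories ending outside this set remain in $\{|\Psi_k|<2\delta\}$. They carry a mass of $|q^v|$ at most $Ch^{-1}\int_{\{|\Psi_k|<2\delta\}}|\Delta\psi_k|$. By \eqref{asym}, the upper limit of this quantity is at most
\[
C\int_\R\iint_{\{e^{-\xi^2/4}|\Psi^0|\le3\delta\}}e^{-\xi^2/4}|\omega^0|\,dX\,dY\,d\xi ,
\]
which tends to zero with $\delta$. The same bound with $Q^0$ in place of $\omega^0$ controls the second function in \eqref{deposit} there. This proves \eqref{deposit}.

\medskip
\noindent\textbf{Step 4: Phases II and III separate the signs and compress the layer.}
In phase II, $w$ displaces $(X,Y)$ by at most $Ckt_r=o(1)$. So this phase acts on $(X,Y)$ as $F_\sigma+o(1)$, uniformly for bounded $Y$, and it changes $x$ by $o(h)$.

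For small $\delta>0$, define three sets of particles by their positions at the end of phase II:
\begin{align*}
E_\delta^+&:\quad|x|\le h/\delta,\quad Y_1+\delta\le Y\le Y_1+1/\delta,\\
E_\delta^-&:\quad|x-\pi|\le h/\delta,\quad Y_1+\delta\le Y\le Y_1+1/\delta,\\
E_\delta^0&:\quad\min(|x|,|x-\pi|)\le h/\delta,\quad Y\le Y_1-\delta .
\end{align*}
Let $E_\delta$ be their union. We use \eqref{deposit}, the fact that $k$ is even, and the identity
\[
\mu b\cdot\frac{c_*}{2\pi}\int_\R e^{-\xi^2/4}d\xi=S .
\]
They give, at the end of phase II,
\begin{equation}\label{masses}
\lim_{\delta\to0}\limsup_{j\to\infty}\Big(\Big|\int_{E_\delta^\pm}q^v\mp S\Big|+\int_{\Omega\setminus E_\delta}|q^v|\Big)=0 .
\end{equation}
Afterwards $q^v$ is only transported and damped at rate $\mu$. Let $Z^\pm$ be the particles located at $x=0$ and $x=\pi$, with $Y=Y_1+1$, at the end of phase II. They belong to $E_\delta^\pm$.

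The wall fields of phases III and IV are $\pi$-periodic, and we use only general bounds on $w$. It thus suffices to follow the particles near $x=0$.

In phase III put $R=\dot\varsigma\log\lambda$. While $|x|+y\le C_\delta h$, we have $n(|x|+y)=O(1/j)$. So \eqref{modes} and \eqref{normal} give
\[
\dot x=-Rx\big(1+O(1/j)\big)+O(1),\qquad\dot y=Ry\big(1+O(1/j)\big)+O\big(y\log(1/y)\big).
\]
Here $\int R\,dt=\log\lambda=O(\log j)$ and $t_*=o(h)$. A particle starting at height $Y/k$, with $Y$ in a compact subset of $(0,\infty)$, therefore ends at height $(1+o(1))\lambda Y/k$. Lower particles are bounded above by scalar comparison. Moreover, $x$ ends at size $O(h\lambda^{-1/2}+t_*)$. In particular the particles of $E_\delta$ stay in the region where these equations hold, and they end at
\begin{equation}\label{segment}
\frac{(x,y)}h=\Big(0,\frac{Y_-}{Y_1}Y\Big)+o(1),
\end{equation}
where $Y$ is their scaled height at the end of phase II. Thus $E_\delta^+$ lies near a compact part of the axis above $Y_-$, and $E^0_\delta$ lies near a compact part below $Y_-$.

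\medskip
\noindent\textbf{Step 5: Phase IV lifts the vortices.}
Constants are again independent of $d$. During phase IV the wall field moves any particle by at most $Cd$. By \eqref{normal} and \eqref{apriori}, $w$ changes the height of a particle with $y=O(d)$ by $O(d^{5/4}\log(1/d))$. So for small $d$ and large $j$, the particles of $E_\delta$ remain in $\{y\le Cd\}$, with $C$ independent of $\delta$. Then \eqref{sup}, \eqref{apriori} and \eqref{masses} give
\begin{equation}\label{wsmall}
\|w\|_\infty\le C(1+Sd^{9/10})\le Cd^{-1/10}.
\end{equation}

The first ramp moves particles by $o(h)$. After it, put $Z=(x,y)/\ell$. By Lemma \ref{lem:local}(ii) and \eqref{wsmall}, on bounded sets,
\[
\frac{dZ}{d\log\ell}=V(Z)-Z+\mathcal R,\qquad|\mathcal R|\le\epsilon(\ell)+Cd^{-1/10}\ell^{1/4},
\]
where $\epsilon(\ell)\to0$ as $\ell\to0$. The error $\mathcal R$ is $o(1)$ while $\ell/h$ is bounded. It is uniformly small for all $\ell\le d$ when $d$ is small.

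Take $\rho$ so small that $|\nabla V|\le1/8$ on the disc $D_1$ and the half-disc $D_0$ of radius $\rho/2$ centered at $(0,1)$ and $(0,0)$. For small $d$ these two sets are forward invariant, and the gradient of the rescaled wall velocity is at most $1/4$ on them. By \eqref{segment} and the discussion of \eqref{trap}, there is $C_\delta$ with the following property for large $j$. When $\ell=C_\delta h$, the set $E_\delta^+$ lies in $D_1$, and the part of $E_\delta^0$ under consideration lies in $D_0$.

Let $D(t)$ be the unscaled distance from a particle of $E_\delta^+$ to $Z^+$, or the height of a particle of $E^0_\delta$. From that time on, \eqref{loglip} and \eqref{normal} give
\[
\dot D\le\frac14\,\frac{\dot\ell}\ell\,D+CS\,D\log\frac1D .
\]
Initially $D\le C_\delta h$. Since $ST_j\le Cd^{1/4}$, integration gives, when $\ell=d$,
\[
\log\frac1D\ge e^{-Cd^{1/4}}\log\frac1{C_\delta h}-\frac14\log\frac dh\ge\frac12\log\frac1h
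\]
for small $d$ and large $j$. Hence $D\to0$ uniformly on $E_\delta$.

On the last ramp the velocity has a log-Lipschitz bound independent of $j$, so $D\to0$ persists. This ramp moves particles by at most $Cd^{7/4}\le\rho d/2$. Thus (ii) holds for $Z_j^\pm:=Z^\pm(T_j)$. Finally, (iii) follows from \eqref{masses} on letting $\delta\to0$.
\end{proof}

\section{Imitation of smooth controls at vanishing cost}\label{sec:imit}

We now steer the two vortices along the wall so that they reproduce a given traction.

\begin{theorem}\label{thm:imitation}
Let $\Omega$ be the unit disc and $s<-1$. Let $g^*\in C^\infty([0,T]\times\Gamma)$ satisfy $g^*(0)=0$, and let $(\theta^*,u^*)$ be its state. There are regular controls $g_n$, independent of $\theta_0$ and vanishing at $t=T$, whose states satisfy
\[
\|g_n\|_{\U^s}\to0,\qquad\theta_n\to\theta^*\ \text{ in }C([0,T];L^2(\Omega)),\qquad u_n\to u^*\ \text{ in }\mathcal D'((0,T)\times\Omega).
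\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Reference paths.}
Put $m=1+4\pi\|g^*\|_\infty$. For $\Lambda\ge1$ define
\begin{gather*}
x_+(t)=\Lambda t,\qquad x_-(t)=\Lambda t+\pi,\\
\eta_+(t)=e^{\mu t}\Big(1+\frac{2\pi}mg^*(t,\Lambda t)\Big),\qquad\eta_-(t)=e^{\mu t}.
\end{gather*}
Then $\eta_\pm(0)=1$ and $\frac12\le\eta_\pm\le\frac32e^{\mu T}$. By periodic averaging, as $\Lambda\to\infty$,
\begin{equation}\label{average}
g^\Lambda:=me^{-\mu t}\big(\eta_+\delta_{x_+}-\eta_-\delta_{x_-}\big)\to g^*\qquad\text{in }\mathcal D'((0,T)\times\Gamma).
\end{equation}

We choose $\Lambda$ and a small $\rho$ first, then $d$ small, then $j$ large. Constants $C$ are independent of all four. Put $z^\pm(t)=(x_\pm(t),d\eta_\pm(t))$.

On $[0,T_j]$ use the control of Proposition \ref{prop:vortex}. For $t\ge T_j$, let $Z^\pm(t)$ be the trajectories through $Z_j^\pm$. Continue $q^v$ by transport and damping, with no source, and put $q^r=q-q^v$. Then $(q^r,u)$, with the flow started at $T_j$, is a Lagrangian solution on $[T_j,T]$ driven by
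\[
U:=\K q^v+\E g .
\]

\medskip
\noindent\textbf{Step 2: Steering.}
Divide $[T_j,T]$ into equal intervals $[t^i,t^{i+1}]$ of length between $d^{9/8}/2$ and $d^{9/8}$. Put $e_\pm^i=Z^\pm(t^i)-z^\pm(t^i)$. On $[t^i,t^{i+1}]$ use the wall field
\[
\sum_\pm\psi\big[-\dot\varsigma(t)\,\mathsf L^{-1}e^i_\pm,\ x_\pm(t^i),\ d\eta_\pm(t^i)\big],
\]
where $\varsigma$ is a smooth step on that interval. Each piece is determined by the solution already constructed, and vanishes near the endpoints. So this rule defines a regular control vanishing at $T$.

We show by induction that
\begin{equation}\label{track}
|e_\pm^i|\le2\rho d\quad\text{for all }i,\qquad|Z^\pm(t)-z^\pm(t)|\le C\rho d\quad\text{for }T_j\le t\le T .
\end{equation}
For $i=0$ the first bound follows from Proposition \ref{prop:vortex}(ii) and $T_j\le Cd^{5/4}$. Suppose that \eqref{track} holds up to $t^i$. Up to $t^{i+1}$, the amplitudes $c=-\dot\varsigma\,\mathsf L^{-1}e$ then satisfy $|c|\le Cd^{-1/8}$ and $|\dot c|\le Cd^{-5/4}$. By Lemma \ref{lem:local}(i),
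\begin{equation}\label{steercost}
\|g\|_{H^{-1}}^2+\|\partial_tg\|_{H^{-2}}^2\le Cd^{1/2},\qquad\|g\|_{H^{-2/3}}\le Cd^{1/24}.
\end{equation}

For fixed $d$, the Lipschitz norm of $\E g$ is bounded independently of $j$. So is $\|q\|_1$, by \eqref{qbound}. By \eqref{loglip} and Osgood's lemma, the flow started at $T_j$ has a modulus of continuity independent of $j$. It also preserves $\Gamma$. Proposition \ref{prop:vortex}(iii) therefore gives, for every continuous $\varphi$ vanishing on $\Gamma$ and uniformly in time,
\begin{equation}\label{conc}
\begin{aligned}
\int_\Omega q^v(t)\varphi&=Se^{-\mu t}\big(\varphi(Z^+(t))-\varphi(Z^-(t))\big)+o(1),\\
\int_\Omega|q^v(t)\varphi|&\le CS\big(|\varphi(Z^+(t))|+|\varphi(Z^-(t))|\big)+o(1).
\end{aligned}
\end{equation}
As long as $Z^\pm$ stay in $\{y\le2e^{\mu T}d\}$, we deduce from \eqref{W1p}, \eqref{sup}, \eqref{qbound}, \eqref{steercost} and \eqref{conc} that
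\begin{equation}\label{Ubound}
\int_\Omega d_\Gamma|q^v|+\|U\|_{W^{1,4/3}}+\|q^r\|_{4/3}\le C,\qquad\|\K q\|_\infty\le Cd^{-1/10}.
\end{equation}

During $[t^i,t^{i+1}]$, the field $\K q$ and the motion of $z^\pm$ thus change $Z^\pm-z^\pm$ by at most
\[
\big(Cd^{-1/10}+\sup|\dot z^\pm|\big)d^{9/8}\le\rho d .
\]
The wall field moves $Z^\pm$ by at most $C\rho d$. For small $\rho$, the particles therefore stay within $C\rho d$ of $z^\pm(t^i)$, and \eqref{Ubound} holds up to $t^{i+1}$. By Lemma \ref{lem:local}(ii) and (iii), the displacement of $Z^\pm$ due to the wall field is
\[
-e^i_\pm+O\big(\rho+\epsilon(d)\big)\max_\pm|e^i_\pm|,\qquad\text{where }\epsilon(d)\to0\text{ as }d\to0.
\]
The field centered at the opposite point is included in the error term. Consequently
\[
|e_\pm^{i+1}|\le\tfrac12\max_\pm|e^i_\pm|+\rho d\le2\rho d,
\]
which closes the induction.

\medskip
\noindent\textbf{Step 3: The effective traction.}
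Let $\varphi$ be smooth and vanish on $\Gamma$. By \eqref{track},
\[
\varphi(Z^\pm)=-d\,\eta_\pm\,\partial_{\n}\varphi(x_\pm)+O(\rho d+d^2).
\]
Since $Sd=m/\mu$, \eqref{conc} gives
\begin{equation}\label{effective}
\int_\Omega q^v(t)\varphi=-\frac1\mu\langle g^\Lambda(t),\partial_{\n}\varphi\rangle+O(\rho+d)+o(1).
\end{equation}
By \eqref{ell}, the main term is exactly the contribution of the traction $g^\Lambda$.

Choose $\Lambda_n\to\infty$ and $\rho_n\to0$, then $d_n\to0$ fast enough, then $j_n$ large enough. Call the resulting controls $g_n$, and the times at which steering starts $t_n$. By Proposition \ref{prop:vortex}(i) and \eqref{steercost}, $\|g_n\|_{\U^s}\to0$.

By \eqref{Ubound}, the functions $q_n^v1_{\{t\ge t_n\}}$ are bounded in $L^\infty(0,T;X_4')$. By \eqref{average} and \eqref{effective}, they converge weakly-$*$ to the functional $\varphi\mapsto-\mu^{-1}\int_\Gamma g^*\partial_{\n}\varphi$. Also $\E g_n1_{\{t\ge t_n\}}\to0$ in $L^\infty(0,T;W^{1,4/3})$, by \eqref{steercost}. Lemma \ref{lem:ell} now gives
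\[
U_n1_{\{t\ge t_n\}}\rightharpoonup\E g^*\qquad\text{in }L^2(0,T;W^{1,4/3}).
\]

\medskip
\noindent\textbf{Step 4: Passage to the limit.}
By Proposition \ref{prop:vortex}(i), we have $q_n^r(t_n)\to q_0$ in $L^{4/3}$ and $\int_0^{t_n}\|u_n\|_1dt\to0$. The latter implies that the flows on $[0,t_n]$ tend to the identity in measure. Hence $\sup_{t\le t_n}\|\theta_n(t)-\theta_0\|_2\to0$.

Apply Lemma \ref{lem:compact} on $[t_n,T]$. Every subsequence has a further subsequence that converges, in the asserted sense, to a Lagrangian state of $g^*$. As $g^*$ is regular, this state is $(\theta^*,u^*)$. So the whole sequence converges.
\end{proof}

\section{Non-existence of an optimal solution for $s<-1$}\label{sec:neg}

It remains to check that smooth controls, when their size is unrestricted, mix arbitrarily well.

\begin{lemma}\label{lem:mix}
Let $\Omega$ be the unit disc. For every $\eps>0$ there is $g^*\in C_c^\infty((0,T)\times\Gamma)$ whose state satisfies $\|\theta^*(T)\|_{(H^1(\Omega))'}<\eps$.
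\end{lemma}

\begin{proof}
Let $R_t$ and $W_t$ be the unitary transport operators of the steady wall fields $P_0(y)$ and $P_1(y)\cos x$. The first field rotates each circle with angular velocity $-P_0'(y)$, and $P_0''<0$. By the Riemann--Lebesgue lemma, $R_tf\rightharpoonup\Pi f$ as $t\to\infty$, where $\Pi$ is the angular average.

Let $\tilde\theta$ be the scalar at time $T$ for the zero control. Let $\mathcal C$ be the weak closure in $L^2$ of its orbit under finite products of $R_t$ and $W_t$ with $t\ge0$. This set is weakly compact and invariant under $R_t$, $W_t$ and $\Pi$. Choose $f\in\mathcal C$ of least $L^2$ norm. Then
\[
\|\Pi W_tf\|_2\ge\|f\|_2=\|W_tf\|_2 ,
\]
so $W_tf$ is radial for every $t\ge0$. In particular $f=f(y)$. Differentiating at $t=0$, we find that the distribution $P_1(y)\sin x\,f'(y)$ is radial, hence zero. Since $P_1>0$ on $(0,1/2)$, the function $f$ is constant. It has mean zero, so $f=0$.

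The embedding $L^2\subset(H^1)'$ is compact. Thus some finite product sends $\tilde\theta$ to a function of mix-norm less than $\eps/2$. This product is generated by $\E\tilde g$ for some $\tilde g\in C_c^\infty((0,1)\times\Gamma)$.

Put $g^\delta(t)=\delta^{-1}\tilde g((t-T+\delta)/\delta)$, extended by zero. These controls are bounded in $L^1(0,T;L^2(\Gamma))$. By \eqref{qbound} and \eqref{sup}, $\|\K q\|_\infty\le C$ uniformly in $\delta$. After rescaling $[T-\delta,T]$ to $[0,1]$, the velocity is $\E\tilde g+O(\delta)$, so its flow converges uniformly to that of $\E\tilde g$. Also $\theta(T-\delta)\to\tilde\theta$ in $L^2$. We may therefore take $g^*=g^\delta$ with $\delta$ small.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $\Omega$ be the unit disc, $s<-1$, and $M,\gamma,T>0$.
\begin{enumerate}
\item[(i)] There are regular controls $g_n$, vanishing at $t=T$, such that
\[
\|g_n\|_{\U^s}+\|\theta_n(T)\|_{(H^1(\Omega))'}\to0 .
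\]
\item[(ii)] The infimum in \eqref{problem} is zero and is not attained.
\item[(iii)] There is $g\in\U^s$ with $\|g\|_{\U^s}\le M$, regular on $[0,T']$ for every $T'<T$, whose state satisfies
\[
\liminf_{t\uparrow T}\|\theta(t)\|_{(H^1(\Omega))'}=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:mix}, Theorem \ref{thm:imitation} and a diagonal choice. It shows that the infimum in (ii) is zero. Every Lagrangian state has $\|\theta(T)\|_2=\|\theta_0\|_2>0$, and hence $\mathrm J_s>0$.

For (iii), put $T^i=(1-2^{-i})T$. Apply (i) successively on the intervals $[T^i,T^{i+1}]$, with control norm at most $2^{-i-1}M$ and final mix-norm at most $2^{-i}$. This is legitimate because $g(T^i)=0$ and $q(T^i)\in L^2$, so that $u(T^i)=\K q(T^i)$ is an admissible initial velocity. The pieces vanish at their endpoints. Their concatenation therefore belongs to $\U^s$ and has norm at most $M$.
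\end{proof}

\section{Conclusion and future perspectives}

For passive scalars, the index $5/2$ in the existence theory of \cite{K} can be lowered to any $s>-1$, provided Lagrangian states are admitted. It cannot be lowered below $-1$. In the disc the penalty then ceases to restrict the scalar evolutions that smooth controls can produce, and both the lower bound on the mix-norm and the existence of an optimal control fail. The dividing line is the regularity at which the traction stops controlling the $L^1$ norm of the vorticity it creates.

We have not decided the endpoint $s=-1$. Only phase I of the construction needs the strict inequality, so a cheaper way of storing $q$ might settle it. We also have not proved uniqueness of Lagrangian states for rough controls. The construction is local near the wall, and we expect Theorem \ref{thm:imitation} to hold in other smooth domains, but our proof uses the Fourier modes of the disc. For an active scalar, buoyancy is a second source of $q$, and the critical index may be different.

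\end{document}
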